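# METROPOLIS DIFFUSION LIMITS FOR GIBBS STATES: A SHORT PROOF WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Breyer and Roberts that the stationary random walk Metropolis algorithm for a Gibbs state, run on $n$ sites with proposal variance $\ell^2/n$, converges to an infinite dimensional Langevin diffusion for almost every boundary condition. We assume that the state is translation invariant with finite second moments, that the interaction has finite range and bounded second and third derivatives, and that the ergodic theorem holds along the volumes. No mixing condition is used, so phase transitions are allowed. The limit starts from the phase selected by the boundary condition. This is the given state exactly when that state has trivial tail, as it does when there is no phase transition. A separate example shows that the summability condition of Breyer and Roberts does not by itself force a trivial tail.

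*Mathematics Subject Classification.* Primary 60J22, Secondary 60F17, 82B20.

*Key words and phrases.* Markov chain Monte Carlo, optimal scaling, Gibbs distributions.

## 1. Introduction and discussion of results

The cost of a Markov chain Monte Carlo algorithm in high dimensions can often be read from a diffusion limit. For the Random Walk Metropolis algorithm on $n$ independent, identically distributed components, Roberts *et al.* (1997) found such a limit by taking the proposal variance of order $1/n$ and speeding time up by $n$. The diffusion is fastest when about $0.234$ of the proposals are accepted.

Breyer and Roberts (2000, Theorem 13) extended this to finite range Gibbs distributions. They prove that the generators converge uniformly on certain good sets, and that the chain stays in those sets for order $n$ steps. The first step takes Berry–Esseen bounds and estimates of boundary terms. The second takes a moment inequality for mixing fields, and hence a mixing hypothesis (H6). A core for the limiting generator is also needed. They expected the convergence to persist under phase transitions.

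Ning (2022), building on Zanella *et al.* (2017), treats the problem through Mosco convergence of Dirichlet forms on varying Hilbert spaces. That work needs less smoothness and drops (H6), but assumes that the Gibbs distribution is unique.

The proof given here rests on two observations.

First, the chain need not avoid bad configurations. By stationarity, it is enough that the errors in its one-step mean and covariance tend to zero in $L^1$, at no particular rate.

Second, the boundary condition can be carried as a frozen part of the configuration. The errors are then dominated functions on a single probability space, and the ergodic theorem sends them to zero almost surely. The finite volume targets are conditional expectations along decreasing σ-algebras. Reverse martingale convergence therefore gives the required $L^1$ convergence for almost every boundary condition.

As a result we need no rates, boundary estimates, mixing inequalities, cores or Dirichlet forms. Phase transitions require no extra argument, because the speed of the limit is a tail function, which the chain cannot change.

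Several ingredients are borrowed. Splitting a Metropolis chain into drift and martingale parts, estimating the errors in mean, and applying the continuous solution map of the limiting equation is the method of Mattingly *et al.* (2012), whose targets have a density with respect to a Gaussian measure. Freezing the unused coordinates appears in Zanella *et al.* (2017). The integration by parts, Taylor expansion and Gaussian calculation in Lemmas 1, 3 and 4 follow Roberts *et al.* (1997) and Breyer and Roberts (2000). Lemma 2 is the reversed form of Hunt's lemma (Blackwell and Dubins, 1962). All the lemmas are proved below.

## 2. Overview of results

Let $S=\mathbb R^{\mathbb Z^d}$, with shifts $(\oplus_kx)_j=x_{j+k}$ and σ-algebras $\mathcal F_W=\sigma(x_k:k\in W)$. Write $\mathcal I$ for the shift invariant σ-algebra and $\mathcal T$ for the tail σ-algebra.

The Hamiltonian is a formal sum $H=-\sum_kh_k$ of finite range terms. The difference $H(y)-H(x)$ is a finite sum when $x$ and $y$ differ at finitely many sites. So is each component $g_k=D_kH$ of the gradient $g=\nabla H$, where $D_k=\partial/\partial x_k$.

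A probability $\xi$ on $S$ is a *Gibbs distribution* if, for each finite $W$, the conditional law of $x_W$ given $x_{W^c}=z_{W^c}$ has Lebesgue density proportional to $e^{-(H(x)-H(z))}$. Given volumes $V_n\uparrow\mathbb Z^d$ with $|V_n|=n$, put

$$\pi_n^z=\xi(\,\cdot\mid\mathcal F_{V_n^c})(z),\qquad \xi^z=\xi(\,\cdot\mid\mathcal T)(z).$$

Both are measures on $S$. We call $\xi^z$ the phase selected by $z$.

Let $(R_k)$ be independent, identically distributed, symmetric variables with unit variance and finite fourth moment. Fix $\ell>0$ and set

$$\sigma_n=\ell/\sqrt n,\qquad K_n(x)=H(x+\sigma_nR1_{V_n})-H(x),\qquad \alpha(u)=1\wedge e^{-u}.$$

From $x$, the Metropolis chain moves to $x+\sigma_nR1_{V_n}$ with probability $\alpha(K_n(x))$, and otherwise stays at $x$. This rule does not involve $z$. Let $X^{n,z}$ be the chain started from $\pi_n^z$. It is stationary by detailed balance, and it agrees with $z$ outside $V_n$.

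With $\Phi$ the standard normal distribution function, define

$$s(x)^2=\limsup_{n\to\infty}\frac1n\sum_{k\in V_n}g_k(x)^2,\qquad v(x)=2\ell^2\,\Phi\big(-\ell s(x)/2\big)\in[0,\ell^2].$$

Changing finitely many coordinates of $x$ does not change $v(x)$. Hence

$$v(X^{n,z}_m)=v(z)\quad\text{for all } m. \tag{1}$$

The state space for the limit is the Hilbert space $E$ with norm $\|x\|^2=\sum_k\rho_kx_k^2$, where $\rho_k\propto e^{-|k|}$ and $\sum_k\rho_k=1$. Let $\mathbb D=D([0,\infty),E)$ carry the Skorokhod topology. A family $B=(B_k)$ of independent standard Brownian motions has continuous paths in $E$, since $\sum_k\rho_k\sup_{t\le T}B_k(t)^2$ has finite mean.

Under (H1)–(H4) below, Theorem 6 states that $X^{n,z}_{[n\,\cdot]}\Rightarrow Z$ in $\mathbb D$ for $\xi$-almost every $z$, where

$$Z_t=Z_0+\sqrt{v(z)}\,B_t-\frac{v(z)}2\int_0^t\nabla H(Z_u)\,du,\qquad Z_0\sim\xi^z\text{ independent of }B. \tag{2}$$

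Theorem 13 of Breyer and Roberts is the case $\xi^z=\xi$. That is the setting in which they work: they take $\xi$ to be the limit of the $\pi_n^z$, and present (H6) as excluding phase transitions. No other case is possible, because their conclusion at time zero already forces $\xi^z=\xi$. Section 8, which is not needed for the proof, shows that the summability condition in (H6) would not alone ensure this.

Three conventions differ from their March 1998 text, whose numbering we use.

- Their statement prints the clock $[tn/\sqrt\ell]$ and the unit speed equation (28), while their proof uses equation (33), of speed $v$. The clock matching (33) is $[nt]$, as in the restatement by Ning (2022). A clock $[cnt]$ multiplies the speed by $c$.
- Their finite volume Hamiltonian keeps only the $h_k$ with $k\in W$. A Gibbs distribution in that sense is one in ours: apply their definition to $W+V$, with $V$ as in (H1), and condition further.
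- One may pad the chain with zeros outside $V_n$. This moves it by $\|z1_{V_n^c}\|\to0$ and does not affect the limit.

## 3. Hypotheses and Gibbs distributions

**Hypothesis (H1):** There is a finite symmetric set $V\ni0$ such that $h_0$ is a $C^3$ function of $x_V$, and $h_k=h_0\circ\oplus_k$. The measure $\xi$ is a translation invariant Gibbs distribution.

**Hypothesis (H2):** The sets $V_n\uparrow\mathbb Z^d$ have $|V_n|=n$ and are *averaging*: for each $f\in L^1(\xi)$,

$$\frac1n\sum_{k\in V_n}f\circ\oplus_k\to\xi(f\mid\mathcal I)\quad\xi\text{-a.s.}$$

**Hypothesis (H3):** The second and third derivatives of $h_0$ are bounded.

**Hypothesis (H4):** $\xi(x_0^2)<\infty$.

Breyer and Roberts state (H2) in geometric form and obtain the averaging property from the spatial ergodic theorem, as in (i) below. We do not need their polynomial bound on the boundary or their higher moments. Their (H5) follows from (H3).

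Besides textbook results, we use the following.

**Standard Facts:**

(i) (Tempelman, 1972; see also Nguyen and Zessin, 1979.) *An increasing sequence with $|V_n|=n$ is averaging if $|V_n-V_n|=O(n)$ and $|V_n\triangle(V_n+k)|=o(n)$ for each $k$. This covers sets $V_n\uparrow\mathbb Z^d$ with $o(n)$ boundary sites whose convex hulls contain $O(n)$ sites.*

(ii) (Georgii, 1988, Proposition 14.9 and Theorem 7.7.) *Under a translation invariant probability, $\mathcal I\subset\mathcal T$ up to null sets. A Gibbs distribution has trivial tail if and only if it is extreme among all Gibbs distributions.*

(iii) (Jacod and Shiryaev, 2003, Theorem VIII.3.33.) *For each $n$, let $(\zeta^n_m)_{m\ge1}$ be martingale differences in $\mathbb R^q$. Suppose that for every $t$ the conditional covariance matrices of the $\zeta^n_m$, summed over $m\le nt$, converge in probability to $vt$ times the identity, with $v$ constant. Suppose also that $\sum_{m\le nt}\mathbb E|\zeta^n_m|^4\to0$. Then $t\mapsto\sum_{m\le nt}\zeta^n_m$ converges weakly to $\sqrt v$ times a standard Brownian motion.*

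Below, $C$ denotes constants that do not depend on $n$, on the site or on the configuration. Put $U=V+V$. The function $g_k=g_0\circ\oplus_k$ depends only on $x_{k+U}$, so (H3) gives

$$|g_k(x)-g_k(y)|\le C\sum_{j\in k+U}|x_j-y_j|. \tag{3}$$

We have $\rho_k\le C\rho_j$ for $j\in k+U$, and $g_k(0)$ does not depend on $k$. Hence $g$ is a Lipschitz map from $E$ to $E$. By (H4), $\xi(E)=1$ and $\xi(\|g\|^2)=\xi(g_0^2)<\infty$.

**Lemma 1.** *For $\xi$-almost every $x$ we have $0<s(x)<\infty$, and*

$$\frac1n\sum_{k\in V_n}g_k(x)^2\to s(x)^2,\qquad\frac1n\sum_{k\in V_n}D_kg_k(x)\to s(x)^2,\qquad\frac1n\max_{k\in V_n}g_k(x)^2\to0.$$

*Proof.* Given the other coordinates, $x_0$ has a positive density $p$ with $p'=-g_0p$ and $p''=(g_0^2-D_0g_0)p$. Almost surely both derivatives are integrable, so $\int p''=0$. Also $\int g_0^2p>0$, since $p$ is not constant. Thus

$$\xi(D_0g_0\mid\mathcal F_{\{0\}^c})=\xi(g_0^2\mid\mathcal F_{\{0\}^c})>0.$$

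By Standard Fact (ii), the same holds conditionally on $\mathcal I$. Now (H2) gives the first two limits, with $s^2=\xi(g_0^2\mid\mathcal I)\in(0,\infty)$.

For each integer $c$ we have $\max g_k^2\le c+\sum g_k^21_{\{g_k^2>c\}}$. So the upper limit of the third expression is at most $\xi(g_0^21_{\{g_0^2>c\}}\mid\mathcal I)$, which tends to zero as $c\to\infty$. □

The next lemma takes the place of all mixing estimates.

**Lemma 2.** *If $f_n\to f$ $\xi$-a.s. and $\sup_n|f_n|\in L^1(\xi)$, then $\pi_n^z(f_n)\to\xi^z(f)$ for $\xi$-almost every $z$. Moreover, $\pi_n^z\Rightarrow\xi^z$ on $E$ for $\xi$-almost every $z$.*

*Proof.* Since $\mathcal F_{V_n^c}\downarrow\mathcal T$, the case $f_n=f$ is the reverse martingale theorem. Applying that case to $F_m=\sup_{n\ge m}|f_n-f|$ gives

$$\limsup_n\pi_n^z(|f_n-f|)\le\xi^z(F_m).$$

The right side decreases to zero almost surely, which proves the first claim. For the second, apply the first to a countable convergence determining family of bounded continuous functions on $E$. □

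## 4. Random Walk Metropolis algorithm

In this section and the next, the configuration $x$ is fixed and only the Metropolis step is random. Call $x$ *typical* if it lies in $E$ and satisfies Lemma 1. For typical $x$, put $\theta=\ell s(x)$ and let $N\sim\mathcal N(\theta^2/2,\theta^2)$ be independent of $R$.

**Lemma 3.** *If $x$ is typical and $\Lambda\subset\mathbb Z^d$ is finite, then $(R_\Lambda,K_n(x))\Rightarrow(R_\Lambda,N)$.*

*Proof.* By Taylor's formula, (H3) and finite range,

$$K_n(x)=\frac{\ell}{\sqrt n}\sum_{k\in V_n}g_k(x)R_k+\frac{\ell^2}{2n}\sum_{j,k\in V_n}D_jg_k(x)R_jR_k+O\Big(n^{-3/2}\sum_{k\in V_n}|R_k|^3\Big).$$

The remainder tends to zero in $L^1$.

The quadratic sum has $O(n)$ nonzero coefficients, all bounded, and the products $R_jR_k$ for distinct unordered pairs are uncorrelated. So the second term has variance $O(1/n)$. Its mean tends to $\theta^2/2$ by Lemma 1.

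In the first term, the summands with $k\in\Lambda$ tend to zero. The others are independent of $R_\Lambda$. Their sum converges to $\mathcal N(0,\theta^2)$ by Lindeberg's theorem, because by Lemma 1 its variance tends to $\theta^2$ and its largest coefficient tends to zero. □

## 5. Identifying the diffusion limit

Let $Y$ be the displacement of the chain in one step from $x$, and define

$$b^n_k(x)=n\,\mathbb EY_k,\qquad a^n_{jk}(x)=n\operatorname{Cov}(Y_j,Y_k).$$

**Lemma 4.** *For every $x$, $|b_k^n(x)|\le C(1+|g_k(x)|)$ and $|a^n_{jk}(x)|\le\ell^2$. For typical $x$,*

$$b^n_k(x)\to-\tfrac12v(x)g_k(x),\qquad a^n_{jk}(x)\to v(x)\delta_{jk}.$$

*Proof.* Since $Y$ vanishes outside $V_n$, we may assume $j,k\in V_n$. The bound on $a^n_{jk}$ follows from $|Y_k|\le\sigma_n|R_k|$.

Let $K_n'$ be $K_n=K_n(x)$ with $R_k$ replaced by zero. The mean value theorem and (3) give

$$K_n-K_n'=\sigma_nR_kG_n,\qquad|G_n-g_k(x)|\le C\sigma_n\sum_{i\in k+U}|R_i|.$$

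Let $\alpha[u,u']=(\alpha(u)-\alpha(u'))/(u-u')$, with $\alpha[u,u]=\alpha'(u):=-e^{-u}1_{\{u>0\}}$. This function is bounded by 1 in absolute value, and is continuous at $(u,u)$ for $u\ne0$. Since $R_k$ is centred and independent of $K_n'$,

$$b_k^n(x)=n\sigma_n\mathbb E\big[R_k\big(\alpha(K_n)-\alpha(K_n')\big)\big]=\ell^2\,\mathbb E\big[R_k^2\,G_n\,\alpha[K_n,K_n']\big].$$

The last integrand is dominated by the integrable variable $R_k^2\big(|g_k(x)|+C\sum_{i\in k+U}|R_i|\big)$. This gives the bound on $b^n_k$.

Now let $x$ be typical. Almost surely $G_n\to g_k(x)$ and $K_n-K_n'\to0$, and $\mathbb P(N=0)=0$. By Lemma 3 the integrand converges in law to $R_k^2g_k(x)\alpha'(N)$. Uniform integrability gives

$$b_k^n(x)\to\ell^2g_k(x)\,\mathbb E\alpha'(N).$$

In the same way,

$$a^n_{jk}(x)=\ell^2\,\mathbb E[R_jR_k\alpha(K_n)]-\tfrac1nb_j^n(x)b_k^n(x)\to\ell^2\delta_{jk}\,\mathbb E\alpha(N).$$

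The density $\varphi$ of $N$ satisfies $e^{-u}\varphi(u)=\varphi(-u)$. Hence $\mathbb E[e^{-N};N>0]=\mathbb P(N<0)=\Phi(-\theta/2)$. It follows that $\mathbb E\alpha'(N)=-\Phi(-\theta/2)$ and $\mathbb E\alpha(N)=2\Phi(-\theta/2)$. □

## 6. The limiting diffusion

The noise in (2) is additive, so the equation can be solved path by path.

**Lemma 5.** *Let $v\ge0$ be a constant. For each $w\in\mathbb D$, the equation*

$$y_t=w_t-\frac v2\int_0^tg(y_u)\,du$$

*has a unique solution $y=\Psi_v(w)\in\mathbb D$. The map $\Psi_v:\mathbb D\to\mathbb D$ is continuous.*

*Proof.* The difference $\chi=y-w$ must solve $\chi_t=-\frac v2\int_0^tg(\chi_u+w_u)\,du$. Since $g$ is Lipschitz, Picard iteration gives a unique solution, and it is continuous. For two inputs $w$ and $\tilde w$, Gronwall's inequality gives

$$\sup_{t\le T}\|\chi_t-\tilde\chi_t\|\le C_T\int_0^T\|w_u-\tilde w_u\|\,du.$$

If $w^n\to w$ in $\mathbb D$, the $w^n$ are uniformly bounded on $[0,T]$ and converge at almost every time. So $\chi^n\to\chi$ locally uniformly. As $\chi$ is continuous, $w^n+\chi^n\to w+\chi$ in $\mathbb D$. □

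In particular, (2) has the unique solution $Z=\Psi_{v(z)}\big(Z_0+\sqrt{v(z)}\,B\big)$, and its paths are continuous.

## 7. Weak convergence

**Theorem 6.** *Let (H1)–(H4) hold, and let $X^{n,z}$ be the stationary Random Walk Metropolis chain for $\pi_n^z$ defined in Section 2, with proposal variance $\ell^2/n$. Then for $\xi$-almost every $z$,*

$$(X^{n,z}_{[nt]}:t\ge0)\Rightarrow(Z_t:t\ge0)\quad\text{in }\mathbb D,$$

*where $Z$ solves (2).*

*The initial law $\xi^z$ equals $\xi$ for almost every $z$ if and only if $\xi$ has trivial tail. This holds in particular when there is no phase transition. The speed is then the constant $v=2\ell^2\Phi\big(-\frac\ell2\sqrt{\xi(D_0^2H)}\big)$.*

*Proof.* Put $\varepsilon_n(x)=\|b^n(x)+\frac12v(x)g(x)\|$. By Lemma 4, $\varepsilon_n\le C(1+\|g\|)$. Also $\varepsilon_n(x)\to0$ for typical $x$, by dominated convergence in the sum over sites. So Lemmas 2 and 4 show that, for almost every $z$ and all $j,k$,

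$$\pi_n^z(\varepsilon_n)\to0,\qquad\pi_n^z(|a^n_{jk}-v\delta_{jk}|)\to0,\qquad\sup_n\pi_n^z(\|g\|^2)<\infty,\qquad\pi_n^z\Rightarrow\xi^z. \tag{4}$$

Fix such a $z\in E$, and write $X=X^{n,z}$ and $v=v(z)$. Every $X_m$ has law $\pi_n^z$, and $v(X_m)=v$ by (1). Introduce the martingale

$$M^n_t=X_{[nt]}-X_0-\frac1n\sum_{m<[nt]}b^n(X_m)$$

and the error

$$\delta^n_t=\frac1n\sum_{m<[nt]}\Big(b^n+\frac v2g\Big)(X_m)+\frac v2\Big(t-\frac{[nt]}n\Big)g(X_{[nt]}).$$

Then $X_{[nt]}=X_0+M^n_t+\delta^n_t-\frac v2\int_0^tg(X_{[nu]})\,du$. In other words,

$$X_{[n\,\cdot]}=\Psi_v(X_0+M^n+\delta^n). \tag{5}$$

*The error.* Bound the maximum of the $\|g(X_m)\|^2$ by their sum. Stationarity and (4) then give

$$\mathbb E\sup_{t\le T}\|\delta_t^n\|\le T\,\pi_n^z(\varepsilon_n)+\frac v{2n}\Big((nT+1)\,\pi_n^z(\|g\|^2)\Big)^{1/2}\to0.$$

*The martingale.* The summed conditional covariance of coordinates $j$ and $k$ is $\frac1n\sum_{m<[nt]}a^n_{jk}(X_m)$. By stationarity and (4), it tends to $vt\delta_{jk}$ in $L^1$. Each coordinate of each increment has fourth moment at most $16\sigma_n^4\mathbb ER_0^4=O(n^{-2})$. So Standard Fact (iii) gives $1_\Lambda M^n\Rightarrow\sqrt v\,1_\Lambda B$ for every finite $\Lambda$.

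By Doob's inequality and $a^n_{kk}\le\ell^2$,

$$\mathbb E\sup_{t\le T}\|1_{\Lambda^c}M^n_t\|^2\le4\ell^2T\sum_{k\notin\Lambda}\rho_k.$$

The same bound holds for $\sqrt vB$. It is uniform in $n$ and vanishes as $\Lambda\uparrow\mathbb Z^d$. Hence $M^n\Rightarrow\sqrt vB$ in $\mathbb D$.

*The initial value.* Let $f:E\to[1,2]$ be continuous, and reweight the probability by $f(X_0)/\pi_n^z(f)$. This changes only the initial law, and the weight is at most 2. So $M^n$ is still a martingale and the preceding argument still applies. For bounded continuous $F$ on $\mathbb D$ we obtain

$$\mathbb E[f(X_0)F(M^n)]\to\xi^z(f)\,\mathbb EF(\sqrt vB).$$

Such $f$ span the bounded continuous functions on $E$, and both marginals are tight. Thus $(X_0,M^n)\Rightarrow(Z_0,\sqrt vB)$, with $Z_0\sim\xi^z$ independent of $B$.

Together, these steps give $X_0+M^n+\delta^n\Rightarrow Z_0+\sqrt vB$. The convergence of the chain follows from (5) and Lemma 5.

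Finally, $\xi(\cdot\mid\mathcal T)=\xi$ almost surely exactly when $\mathcal T$ is trivial. By Standard Fact (ii) this holds if $\xi$ is the only Gibbs distribution. When $\mathcal T$ is trivial so is $\mathcal I$, and Lemma 1 gives $s^2=\xi(D_0g_0)$. □

For almost every $z$, each $Z_t$ has law $\xi^z$, under which the tail function $v$ equals $v(z)$ almost surely. So $Z$ also solves

$$dZ_t=v(Z_t)^{1/2}dB_t-\tfrac12v(Z_t)\nabla H(Z_t)\,dt,$$

which is equation (33) of Breyer and Roberts. If $z$ is drawn from $\xi$ instead of being fixed, integrating the theorem over $z$ gives convergence to a solution with $Z_0\sim\xi$, whether or not there is a phase transition.

By Lemmas 2 and 3, the mean acceptance rate tends to $2\Phi(-\ell s(z)/2)$. The speed $v(z)$ is largest at $\ell\approx2.38/s(z)$, where this rate is about $0.234$. The usual tuning rule therefore maximises the speed within almost every phase.

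## 8. The mixing hypothesis

Suppose that, for each finite $W$, the strong mixing coefficient between $\mathcal F_W$ and $\mathcal F_{V_n^c}$ tends to zero. Tail events are then independent of local events, so $\mathcal T$ is trivial and Theorem 6 gives $Z_0\sim\xi$.

The condition displayed in (H6) tests fewer events. Let $\alpha_\xi(r)$ be the supremum of $|\operatorname{Cov}_\xi(\phi,\phi')|$ over indicators of events in $\mathcal F_{A+V}$ and $\mathcal F_{A'+V}$, where $|A|=|A'|=2$ and $A,A'$ are at distance at least $r$ in the maximum norm. The condition is that

$$\sum_r(r+1)^{3d-1}\alpha_\xi(r)^{\epsilon/(4+\epsilon)}<\infty\quad\text{for some }\epsilon>0.$$

We end by showing that, under this condition alone, $\xi^z$ cannot be replaced by $\xi$. The idea is to hide the magnetisation of an Ising model in a product of more than $2|V|$ signs.

**Proposition 7.** *For $d=2$, there are a Hamiltonian satisfying (H1) and (H3)–(H5) of Breyer and Roberts and a translation invariant Gibbs distribution $\xi$ such that $\alpha_\xi(r)$ decays exponentially but $\mathcal T$ is not trivial.*

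*Proof.* Let $\mu_\pm$ be the plus and minus states of the planar Ising model at a large inverse temperature $\beta$. Write $\eta^P=\prod_{k\in P}\eta_k$ for finite $P$. These states are translation invariant and are exchanged by $\eta\mapsto-\eta$. They have $\mu_+(\eta_0)>0$, satisfy the FKG inequality, and have exponentially decaying pair covariances (Friedli and Velenik, 2017, Chapters 3 and 5). Consequently

$$|\operatorname{Cov}_{\mu_\pm}(\eta^P,\eta^{P'})|\le C|P||P'|e^{-c\operatorname{dist}(P,P')},\qquad|\mu_\pm(\eta^P)|\le\kappa^{|P|}, \tag{6}$$

where $\kappa=(\tanh4\beta)^{1/2}$. For the first bound, apply FKG to the increasing functions $\sum_{k\in P}\eta_k\pm\eta^P$ and their analogues for $P'$, in the manner of Lebowitz (1972). For the second, condition on a chessboard sublattice containing at most half of $P$.

*Step 1: hiding the magnetisation.* Let $L=17$ and $Q=\{0,\dots,L-1\}^2$. Let $P^*$ be the set of sites covered by an odd number of the squares $k+Q$, $k\in P$. The map $P\mapsto P^*$ respects symmetric differences. It is injective, because the lexicographically first point of $P$ lies in $P^*$. A nearest neighbour bond $e$ has $|e^*|=2L$. Each square meets each coset of $L\mathbb Z^2$ once, so

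$$|P^*|\ge L^2\quad\text{when }|P|\text{ is odd}. \tag{7}$$

The homomorphism $\tau\mapsto\eta=(\tau^{k+Q})_k$ of the compact group $\{\pm1\}^{\mathbb Z^2}$ is onto, since its dual $P\mapsto P^*$ is injective. Draw $\eta$ from $\mu_\pm$, and then draw $\tau$ uniformly from its fibre. The law $\lambda_\pm$ of $\tau$ satisfies $\lambda_\pm(\tau^F)=\mu_\pm(\eta^P)$ if $F=P^*$, and $\lambda_\pm(\tau^F)=0$ if $F$ is not of this form.

Flipping $\tau_j$ flips $\eta$ on $j-Q$ and preserves the uniform laws on fibres. It changes $\eta^e=\tau^{e^*}$ exactly when $j\in e^*$. Hence $\lambda_\pm$ is Gibbs for the weights $u_e=1+\tau^{e^*}\tanh\beta$.

We claim that, with new constants,

$$|\operatorname{Cov}_{\lambda_\pm}(\tau^F,\tau^{F'})|\le Ce^{-cr}\quad\text{if }\operatorname{dist}(F,F')\ge r\ge1. \tag{8}$$

Suppose first that $F\cup F'=P^*$ with $|P|<r/(4L)$. Each cluster of overlapping squares $k+Q$, $k\in P$, has diameter less than $r/4$. It contributes a nonempty part of $P^*$, which must lie within $F$ or within $F'$. Thus $P=P_1\cup P_2$ with $P_1^*=F$, $P_2^*=F'$ and $\operatorname{dist}(P_1,P_2)\ge r/2$. The first bound in (6) now gives (8).

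In the remaining case, any representation $F=P_1^*$, $F'=P_2^*$ has $|P_1|+|P_2|\ge r/(4L)$. By the second bound in (6), both terms of the covariance are then at most $\kappa^{r/(4L)}$ in absolute value. This proves (8).

*Step 2: real spins.* Let $q(\omega)=(1-\cos^{2m}\omega)^2$, and let $p$ be its mean over a period. Since $p\to1$ as $m\to\infty$, we can fix $m$ with $J=p^{-2L}\tanh\beta<1$. Put

$$\psi_i(y)=q\big(2\pi(2m+1)^i\Phi(y)\big),\qquad1\le i\le4L.$$

The frequencies of $q$ are $2a$ with $|a|\le2m$. For such integers, $\sum_ia_i(2m+1)^i=0$ forces every $a_i=0$. So if $y$ is standard normal conditioned on either sign,

$$\mathbb E\prod_{i\in I}\psi_i(y)=p^{|I|}\quad\text{for all }I\subset\{1,\dots,4L\}. \tag{9}$$

For $j\in e^*$, let the label $i(j,e)\le4L$ record the direction of $e$ and the position of $j$ in $e^*$. At a given site, different bonds have different labels. With $\tau_j=\operatorname{sgn}x_j$, define

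$$w_e(x)=1+J\prod_{j\in e^*}\tau_j\psi_{i(j,e)}(x_j),\qquad h_0(x)=-\tfrac12x_0^2+\log w_{e_1}(x)+\log w_{e_2}(x),$$

where $e_1$ and $e_2$ join $0$ to $(1,0)$ and $(0,1)$. Each $\psi_i$ vanishes to fourth order at zero, so $\log w_e$ is bounded and $C^3$ with bounded derivatives. This is a bounded perturbation of a Gaussian product measure, so the stated hypotheses hold (for tightness, see Georgii, 1988, Theorem 4.23). We can take $|V|\le8L$, so that $2|V|<L^2$.

Let $\gamma_\tau$ be the law of independent standard normals conditioned to have signs $\tau$. For a bounded function $\phi$ of finitely many coordinates $x_\Lambda$, set

$$\Gamma\phi(\tau)=\int\phi(x)\prod_{e:\,e^*\cap\Lambda\ne\emptyset}\frac{w_e(x)}{u_e(\tau)}\,\gamma_\tau(dx).$$

Expanding the product and using (9) shows that inserting further factors $w_e/u_e$ leaves the integral unchanged. So the formula is consistent in $\Lambda$ and defines a probability kernel. Put $\xi_\pm=\lambda_\pm\Gamma$.

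Let $W$ be finite, and let $\Lambda$ contain every $e^*$ that meets $W$. In the marginal of $\xi_\pm$ on $\Lambda$, the Gibbs weights of $\lambda_\pm$ cancel the denominators for those bonds. The density relative to the Gaussian product is therefore $\prod_{e^*\cap W\ne\emptyset}w_e$ times a function not involving $x_W$. Letting $\Lambda\uparrow\mathbb Z^2$ shows that $\xi_\pm$ are Gibbs distributions for $H$.

They are translation invariant, and they give $\tau^Q$ opposite nonzero means. So $\xi=\frac12(\xi_++\xi_-)$ is not extreme, and its tail is not trivial.

*Step 3: mixing.* Take $\phi,\phi'$ as in the definition of $\alpha_\xi(r)$. For large $r$ we have $\Gamma(\phi\phi')=\Gamma\phi\,\Gamma\phi'$.

By (9), $\Gamma\phi$ depends only on the $\tau_j$ with $j\in A+V$ and the $\tau^{e^*}$ with $e^*$ meeting $A+V$. It is therefore a linear combination of boundedly many products $\tau^{F\triangle P^*}$, with bounded coefficients. Here $F\subset A+V$, $|P|$ is even, and all sites involved lie within a bounded distance of $A$.

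The measures $\lambda_\pm$ could differ on such a product only if $F=P_1^*$ with $|P_1|$ odd. This is impossible by (7), since $|F|\le2|V|<L^2$. So $\xi_+(\phi)=\xi_-(\phi)$, and (8) gives

$$\operatorname{Cov}_\xi(\phi,\phi')=\tfrac12\sum_\pm\operatorname{Cov}_{\lambda_\pm}(\Gamma\phi,\Gamma\phi')=O(e^{-cr}),$$

uniformly in $A,A',\phi,\phi'$. □
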